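# A Coordinatewise Proof of the Accuracy of Robust Estimation in Multiview Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract** Dalalyan and Keriven bounded the error of a linear program that estimates camera locations and scene points from data containing outliers. We give a simpler proof of their theorem, covering the noise free and the noisy case at once. The usual argument combines a cone inequality, a lemma on the tail of a sorted vector and a comparison of the $L_1$- and $L_2$-norms. We replace these three steps by one summation of scalar inequalities, and use no auxiliary result. The proof needs a weaker assumption than the original one and gives smaller constants.

**Keywords** Structure from motion · Sparse recovery · Robust estimation · $L_1$-minimization

## 1 Introduction

This paper deals with the reconstruction of scene points and camera locations from images taken by calibrated cameras of known orientation. Every reprojection error in this problem is a ratio of two linear functions of the unknowns, so the largest error can be minimized by a sequence of convex programs. A single wrong correspondence, however, can ruin the result.

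Dalalyan and Keriven [3, 4] therefore added a sparse vector of outliers to the model and proposed to minimize its $L_1$-norm. Their main result [4, Theorems 2 and 3] bounds the estimation error in terms of the noise level and of the distance from the outlier vector to the set of sparse vectors. Its proof follows the standard scheme of sparse recovery. It first derives an $L_1$ inequality for the error, and then converts each side to the $L_2$-norm by a separate argument.

Our aim is to show that the $L_2$ inequality can be read directly from the cost of the program. We write the difference between the costs of the estimator and of the true parameter as a sum over coordinates, multiply it by a threshold $t$, and bound each term below by a quadratic. One group of coordinates contributes the constant $-t^2$, and another group of the same size contributes $+t^2$. These constants cancel, and what remains is the required inequality.

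Section 2 recalls the model and the estimator. The theorems are stated in Section 3, and Section 4 compares our argument with earlier ones. Section 5 concludes, and Section 6 contains the proofs.

## 2 Robust estimation by linear programming

We use the framework of [4, Section 4] and recall all that is needed from it.

### 2.1 The statistical model

Let $A$ and $C$ be real $N\times M$ matrices with rows $a_p^\top$ and $c_p^\top$. In the application, $\theta\in\mathbb R^M$ lists the camera translations and the scene points, $c_p^\top\theta$ is the depth associated with the $p$th measurement, and $a_p^\top\theta/c_p^\top\theta$ is its reprojection error. The scale is fixed by restricting $\theta$ to

$$\partial\mathcal P=\{\theta\in\mathbb R^M:\ \min_p c_p^\top\theta=1\}.$$

The unknown $\beta^*=(\theta^*,\omega^*)\in\mathbb R^{M+N}$ satisfies

$$A\theta^*=\omega^*+\operatorname{diag}(C\theta^*)\,\xi,\qquad \theta^*\in\partial\mathcal P, \tag{1}$$

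where $\omega^*$ is the vector of outliers and $\xi$ is the noise.

### 2.2 The estimator

Given $\sigma\ge0$, the estimator $\hat\beta=(\hat\theta,\hat\omega)$ is any solution of

$$\min\|\omega\|_1\quad\text{s.t.}\quad |a_p^\top\theta-\omega_p|\le\sigma\,c_p^\top\theta\ \text{ and }\ c_p^\top\theta\ge1\ \text{ for all }p, \tag{2}$$

normalized so that $\hat\theta\in\partial\mathcal P$.

*Remark 1 (Normalization)* A feasible point stays feasible when divided by $\min_p c_p^\top\theta$. Hence the normalization is automatic if $\hat\omega\ne0$, and is obtained by rescaling if $\hat\omega=0$. The proofs in [4] rely on it too (see Remark 3 there). It cannot be dropped, since $2\beta^*$ solves (2) when $\omega^*=0$ and $\xi=0$.

## 3 Accuracy of estimation

For $v\in\mathbb R^N$ and $J\subset\{1,\dots,N\}$, let $v_J$ be the vector obtained by zeroing the entries of $v$ outside $J$. Let $\delta_J\in[0,1]$ be the least number such that

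$$\big\|\big(A(\theta-\theta^*)\big)_J\big\|_2\le\delta_J\,\|A(\theta-\theta^*)\|_2\qquad\text{for all }\theta\in\partial\mathcal P. \tag{3}$$

**Assumption A:** There is $\lambda>0$ such that $\|A(\theta-\theta^*)\|_2\ge\lambda\|\theta-\theta^*\|_2$ for all $\theta\in\partial\mathcal P$.

Fix an integer $1\le S\le N$ and put $h=\hat\omega-\omega^*$. We split the indices into three sets, comparing entries in absolute value and breaking ties arbitrarily:

- $T_0$ indexes the $S$ largest entries of $\omega^*$;
- $T_1$ indexes the $S$ largest entries of $h$ outside $T_0$;
- $R$ contains the remaining indices.

If $h$ has fewer than $S$ nonzero entries outside $T_0$, then $T_1$ may be any set of at most $S$ indices outside $T_0$ that contains them all. Finally, set

$$\tau=\|\omega^*-\omega^*_{T_0}\|_1,\qquad \kappa=\sqrt{1-\delta_{T_0\cup T_1}^2}-\tfrac12\,\delta_{T_0}.$$

The hypothesis of [4] is $\delta_{T_0}+\delta_{T_0\cup T_1}<1$. Ours is $\kappa>0$, which is weaker because

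$$\kappa\ge1-\delta_{T_0}-\delta_{T_0\cup T_1}. \tag{4}$$

### 3.1 The noise free case

The first statement contains [4, Theorem 2].

**Theorem 1** *Let $\sigma=0$ and $\xi=0$. If Assumption A holds and $\kappa>0$, then*

$$\|\hat\beta-\beta^*\|_2\le C_0\,\tau,\qquad C_0=\frac{1+\lambda^{-1}}{\kappa\sqrt S}.$$

*Thus $\hat\beta=\beta^*$ whenever at most $S$ entries of $\omega^*$ are nonzero.*

### 3.2 The noisy case

The main statement contains both Theorem 1 and [4, Theorem 3].

**Theorem 2** *Let $\|\xi\|_\infty\le\sigma$. If Assumption A holds and $\kappa>0$, then*

$$\|\hat\beta-\beta^*\|_2\le C_0\,\tau+C_1\,\sigma\big(\|C\hat\theta\|_2+\|C\theta^*\|_2\big),\qquad C_1=1+\frac{\sqrt5\,(1+\lambda^{-1})}{2\kappa}.$$

As in [4, Theorem 4], a stronger assumption removes $\hat\theta$ from the bound. Let $\lambda_{C/A}\ge0$ be the least number such that $\|C(\theta-\theta^*)\|_2\le\lambda_{C/A}\|A(\theta-\theta^*)\|_2$ for all $\theta\in\partial\mathcal P$. It is finite under Assumption A.

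**Theorem 3** *Under the assumptions of Theorem 2, suppose that $\kappa'=\kappa-\frac{\sqrt5}{2}\sigma\lambda_{C/A}$ is positive, and put $L=1+\lambda^{-1}+\sigma\lambda_{C/A}$. Then*

$$\|\hat\beta-\beta^*\|_2\le\frac{L}{\kappa'\sqrt S}\,\tau+\Big(2+\frac{\sqrt5\,L}{\kappa'}\Big)\sigma\|C\theta^*\|_2 .$$

*Remark 2 (Constants)* The explicit bounds of [4, Remarks 6 and 7] are obtained from ours by doubling the coefficient of $\tau$, replacing $\sqrt5$ by $\sqrt8$, and replacing $\kappa$ by the right side of (4). None of these changes decreases the bounds. The three theorems of [4] therefore follow with their original constants.

### 3.3 Discussion on assumptions

The condition $\kappa>0$ is equivalent to

$$\tfrac14\,\delta_{T_0}^2+\delta_{T_0\cup T_1}^2<1. \tag{5}$$

Since $\delta_{T_0\cup T_1}^2\le\delta_{T_0}^2+\delta_{T_1}^2$, it holds when $\delta_J<2/3$ for all $J$ of size at most $S$. The corresponding value in [4] is $1/3$.

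Equality cannot be allowed in (5). Take $S=1$, $\sigma=0$ and

$$A=\begin{bmatrix}-2&2\\1&0\\1&0\end{bmatrix},\quad C=\begin{bmatrix}0&1\\0&1\\0&1\end{bmatrix},\quad\theta^*=\begin{bmatrix}0\\1\end{bmatrix},\quad\omega^*=\begin{bmatrix}2\\0\\0\end{bmatrix}.$$

A feasible $\theta=(x,y)$ has cost $2|y-x|+2|x|\ge2y\ge2$. Hence $\hat\theta=(1,1)$, $\hat\omega=(0,1,1)$ is a solution different from $\beta^*$, although $\tau=0$. On $\partial\mathcal P$ we have $A(\theta-\theta^*)=x\,(-2,1,1)^\top$. So Assumption A holds, $\delta_{T_0}^2=4/6$ and $\delta_{T_0\cup T_1}^2=5/6$, and the left side of (5) equals $1$.

## 4 Relation to previous work

The model, the estimator and the form of the theorems are due to Dalalyan and Keriven [3, 4]. Related programs for decoding with gross errors and noise had been analyzed by Candès and Randall [1].

The proof in [4] adapts that of Candès, Romberg and Tao [2]. Its core is the chain

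$$\|h_R\|_2\le\frac{\|h_{T_0^c}\|_1}{\sqrt S}\le\frac{\|h_{T_0}\|_1+2\tau}{\sqrt S}\le\|h_{T_0}\|_2+\frac{2\tau}{\sqrt S}. \tag{6}$$

The middle link is the cone inequality, which goes back to Donoho and Huo [5], and the last link is the Cauchy–Schwarz inequality. The first link is [4, Lemma 1], proved there by cutting the sorted vector into blocks of size $S$ and comparing each block with the preceding one.

That lemma is a case of the estimate usually named after Stechkin, and shorter proofs of it are known [2, Section 2.1], [7, Proposition 2.3]. One can bound the entries on $R$ by the average over $T_1$ and apply $\|v\|_2^2\le\|v\|_\infty\|v\|_1$. Guruswami, Lee and Razborov [9, Lemma 2.11] use the latter inequality for subspaces satisfying a condition similar to (3). The simplest proof of the theorem that we can assemble from the literature is the one in [4] with its lemma proved in this way. It still has to establish the three links of (6) separately.

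The proof in Section 6 has none of these links as a step, and the $L_1$-norm of $h$ never appears in it. Its scalar ingredients are classical: they are the triangle inequality on the real line, the bound $x^2\le t|x|$ for $|x|\le t$, and the nonnegativity of a square. The same facts underlie (6). The simplification comes from applying them to the terms of the cost with one common $t$, so that a single cancellation does the work of both changes of norm. The final passage from $h$ to $\hat\beta-\beta^*$ follows [4], with Pythagoras' theorem in place of one triangle inequality.

The improved constants are a by-product. They can also be obtained from (6) by using Pythagoras' theorem and the sharp form of the first link, with factor $1/(2\sqrt S)$, found in Gilbert, Strauss, Tropp and Vershynin [8] and in [7, Theorem 2.5].

Short proofs are also available when the concentration of $A(\theta-\theta^*)$ is measured in the $L_1$-norm, as in the work of Flores and Briceño-Arias [6]. Using them here would first require a passage from the $L_2$ hypothesis (3) to an $L_1$ hypothesis, which is the role of the outer links of (6).

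## 5 Conclusion

The accuracy bounds for the program (2) follow from one summation over the coordinates and the triangle inequality. The same argument treats exact recovery, approximate sparsity and noise, under the weaker condition (5). Like the assumptions of [4], this condition depends on the unknown parameter, and we do not address its verification from data.

## 6 Proofs

We prove Theorem 2 directly. Theorem 1 is its case $\sigma=0$.

*Proof of Theorem 2* Put $t=\|h_R\|_\infty$ and

$$d_p=\begin{cases}|\hat\omega_p|-|\omega_p^*|-2\tau/S,&p\in T_0,\\ |\hat\omega_p|+|\omega_p^*|,&p\notin T_0.\end{cases}$$

Since $\tau=\sum_{p\notin T_0}|\omega_p^*|$, we have $\sum_p d_p=\|\hat\omega\|_1-\|\omega^*\|_1$. This sum is at most $0$, because $\beta^*$ is feasible for (2). Term by term,

$$t\,d_p\ \ge\ \begin{cases}-t^2-d_p^2/4&\text{on }T_0,\ \text{ since }(t+d_p/2)^2\ge0,\\ t^2&\text{on }T_1,\ \text{ since }d_p\ge|h_p|\ge t,\\ h_p^2&\text{on }R,\ \ \text{ since }d_p\ge|h_p|\text{ and }t\ge|h_p|.\end{cases}$$

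Sum over $p$. The terms $\pm t^2$ cancel, as $|T_1|=|T_0|$ unless $t=0$. We are left with $0\ge\|h_R\|_2^2-\frac14\|d_{T_0}\|_2^2$, that is,

$$\|h_R\|_2\le\tfrac12\|d_{T_0}\|_2. \tag{7}$$

Now write $h=u+z$ with $u=A(\hat\theta-\theta^*)$. Then $z=(\hat\omega-A\hat\theta)-(\omega^*-A\theta^*)$, so the constraints in (2) give $\|z\|_2\le\epsilon:=\sigma(\|C\hat\theta\|_2+\|C\theta^*\|_2)$. On $T_0$ we have $|d_p|\le|u_p|+|z_p|+2\tau/S$. Therefore

$$\kappa\|u\|_2\ \le\ \|u_R\|_2-\tfrac12\|u_{T_0}\|_2\ \le\ \frac{\tau}{\sqrt S}+\|z_R\|_2+\tfrac12\|z_{T_0}\|_2\ \le\ \frac{\tau}{\sqrt S}+\frac{\sqrt5}{2}\,\epsilon. \tag{8}$$

The first step is (3) together with $\|u_R\|_2^2=\|u\|_2^2-\|u_{T_0\cup T_1}\|_2^2$. The second is (7) and the triangle inequality. The third uses $2x+y\le\sqrt{5(x^2+y^2)}$.

Finally, Assumption A gives

$$\|\hat\beta-\beta^*\|_2\le\|\hat\theta-\theta^*\|_2+\|h\|_2\le(1+\lambda^{-1})\|u\|_2+\epsilon, \tag{9}$$

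and inserting (8) proves the theorem. $\square$

*Proof of Theorem 3* By the definition of $\lambda_{C/A}$, we have $\epsilon\le2\sigma\|C\theta^*\|_2+\sigma\lambda_{C/A}\|u\|_2$. With this bound, (8) and (9) become

$$\kappa'\|u\|_2\le\frac{\tau}{\sqrt S}+\sqrt5\,\sigma\|C\theta^*\|_2,\qquad\|\hat\beta-\beta^*\|_2\le L\|u\|_2+2\sigma\|C\theta^*\|_2 .$$

Substituting the first inequality into the second gives the claim. $\square$

## References

1. Candès, E.J., Randall, P.A.: Highly robust error correction by convex programming. *IEEE Trans. Inform. Theory* **54**(7), 2829–2840 (2008)
2. Candès, E.J., Romberg, J.K., Tao, T.: Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.* **59**(8), 1207–1223 (2006)
3. Dalalyan, A., Keriven, R.: $L_1$-penalized robust estimation for a class of inverse problems arising in multiview geometry. In: *Advances in Neural Information Processing Systems 22*, pp. 441–449 (2009)
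4. Dalalyan, A., Keriven, R.: Robust estimation for an inverse problem arising in multiview geometry. *J. Math. Imaging Vision* **43**(1), 10–23 (2012)
5. Donoho, D.L., Huo, X.: Uncertainty principles and ideal atomic decomposition. *IEEE Trans. Inform. Theory* **47**(7), 2845–2862 (2001)
6. Flores, S., Briceño-Arias, L.M.: Regularization of $\ell_1$ minimization for dealing with outliers and noise in statistics and signal recovery. arXiv:1310.7637 (2013)
7. Foucart, S., Rauhut, H.: *A Mathematical Introduction to Compressive Sensing*. Birkhäuser (2013)
8. Gilbert, A.C., Strauss, M.J., Tropp, J.A., Vershynin, R.: One sketch for all: fast algorithms for compressed sensing. In: *ACM Symposium on Theory of Computing*, pp. 237–246 (2007)
9. Guruswami, V., Lee, J.R., Razborov, A.: Almost Euclidean subspaces of $\ell_1^N$ via expander codes. arXiv:0709.0887 (2007)
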